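# How far can a radial kernel accelerate the blessing of dimensionality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinking a ball in $\mathbb R^d$ by a factor $\epsilon$ multiplies its volume by $\epsilon^d$. We ask what becomes of this law for pre-images of balls in the feature space of a radial kernel, when the centre may be any point of that space. The best exponent turns out to be zero in dimensions one and two, greater than $d-2$ from dimension three onwards, and at least $d$ beyond an absolute threshold. It equals $\Lambda d+O(1)$ for an explicit factor $\Lambda$, which is $1$ for the Gaussian kernel and $4(\sqrt2-1)$ for the Laplace kernel. We deduce limits on the localisation used in theories of few-shot learning, and prove a kernel separation theorem with the Euclidean constant.

## 1. Introduction

Artificial Intelligence systems can often learn a new class from a handful of examples, using a rule as simple as averaging their feature vectors [12]. One explanation is geometric. Most of the volume of a high dimensional ball lies near its surface, and random points in it can be separated from one another by simple linear functionals [1]. This *blessing of dimensionality* is now understood for wide families of distributions on $\mathbb R^d$, including product and log-concave distributions [2, 3].

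These families do not cover data which have passed through a nonlinear feature map $\phi:\mathbb R^d\to\mathbb H$, since such data occupy a curved $d$-dimensional subset of a much larger Hilbert space. Following work on separation with kernels [15], Sutton, Gorban and Tyukin [13] expressed their few-shot learning guarantees through ratios of the form

$$
\frac{V_\phi(c,\epsilon r)}{V_\phi(c,r)},\qquad V_\phi(c,r)=\big|\{x\in\mathbb R^d:\|\phi(x)-c\|\le r\}\big|, \tag{1}
$$

and compared them with the value $\epsilon^d$ given by the identity map. For the Gaussian kernel they computed $V_\phi$ at $c=0$ and $c=\phi(y)$, and studied empirical mean centres numerically. In the companion paper [16], a power law for (1) is an assumption.

The centre of a data class, however, can be any point of $\mathbb H$. The set in (1) is then a superlevel set of an arbitrary function in a reproducing kernel Hilbert space, and may have any number of components and holes. This leads to our question: *does the kernel alone force a power law on (1), whatever the centre, and with what exponent?*

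Theorem 1 answers this for the radial kernels which are defined in every dimension. The ratio is always at most $9\epsilon^d$. Concentration near the surface concerns $\epsilon$ close to one, and so calls for a bound with no prefactor. Such a bound exists precisely when $d\ge3$, and we find its best exponent up to an error which stays bounded as $d$ grows. For smooth kernels in high dimension the exponent is exactly $d$, at every bandwidth. Rough kernels multiply it, although by less than the centres $\phi(y)$ suggest: for the Laplace kernel those centres give $2d$, while the true value is about $1.657d$. Theorem 6 gives the consequences for learning, and shows that Fisher separability also survives the feature map.

The closest earlier inequalities come from geometry and complex analysis. The bound $\epsilon^d$ for every centre has the form of the monotonicity formula for minimal submanifolds [11], but $\phi(\mathbb R^d)$ lies in a sphere and is never minimal in $\mathbb H$. Nicola and Tilli [9] and Kulikov [6] proved monotonicity theorems for superlevel sets of weighted holomorphic functions, and we borrow their combination of the coarea formula with the Cauchy–Schwarz and isoperimetric inequalities. Their arguments also use a pointwise bound on the Laplacian of a logarithm, which is unavailable here. We replace it by estimates for the Gaussian energies of a set.

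Section 2 states the problem and Section 3 solves it. Section 4 interprets the solution for learning, Section 5 evaluates it for common kernels, and Section 6 records what is left open. Appendix A lists the notation.

## 2. The volume ratio problem

Let $\mathbb H$ be a real Hilbert space, and let $\phi:\mathbb R^d\to\mathbb H$ have kernel $\kappa(x,y)=(\phi(x),\phi(y))$. The following assumption is in force throughout.

**Assumption 1.** There is a probability measure $\nu$ on $(0,\infty)$ such that

$$
\kappa(x,y)=q(|x-y|^2),\qquad q(s)=\int e^{-ts}\,d\nu(t).
$$

By Schoenberg's theorem [10], every continuous non-constant radial kernel which is positive definite in all dimensions has this form, up to an additive constant and a positive factor. The Gaussian, Laplace, Matérn and rational quadratic kernels are all included.

**Problem 1 (Volume exponent).** Determine the largest number $\alpha=\alpha_d\ge0$ such that

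$$
V_\phi(c,\epsilon r)\le\epsilon^{\alpha}\,V_\phi(c,r)\qquad\text{for all } c\in\mathbb H,\ r>0,\ \epsilon\in(0,1). \tag{2}
$$

Infinite volumes are allowed in (2). To each centre we attach the function $f_c(x)=(\phi(x),c)$, so that

$$
\|\phi(x)-c\|\le r\iff f_c(x)\ge\ell(r):=\tfrac12(1+\|c\|^2-r^2). \tag{3}
$$

Write $n=d/2$. The kernel has spectral density

$$
p(\xi)=\int(4\pi t)^{-n}e^{-|\xi|^2/4t}\,d\nu(t),
$$

which is positive and smooth away from the origin. The closed span of $\phi(\mathbb R^d)$ is isometric to the space of $a\in L^2(p\,d\xi)$ with $a(-\xi)=\overline{a(\xi)}$. If $a$ represents the projection of $c$ onto this span, then

$$
f_c(x)=\int a(\xi)e^{i\xi\cdot x}p(\xi)\,d\xi. \tag{4}
$$

## 3. Abstract theory of the volume exponent

The answer to Problem 1 is governed by one number, which depends on neither the dimension nor the bandwidth.

**Definition 1 (Acceleration factor).** Let $\Lambda$ be the largest $\lambda\ge 0$ such that

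$$
\int(1+\lambda tR^2)^2e^{-2tR^2}\,d\nu(t)\le1\qquad\text{for all }R>0. \tag{5}
$$

Since $1+u\le e^u$, we have $1\le\Lambda<\infty$. With $s=2R^2$, condition (5) reads $q-\lambda sq'+\frac14\lambda^2s^2q''\le1$, and solving this quadratic gives

$$
\Lambda=\inf_{s>0}\ \frac{2(1-q(s))}{s\Big(|q'(s)|+\sqrt{q'(s)^2+(1-q(s))\,q''(s)}\Big)}.
$$

Below, $C$ denotes an absolute constant which may change from line to line.

### 3.1. Solution to the volume ratio problem

Parts (i)–(iii) of the main theorem describe what all these kernels have in common, and part (iv) measures what a particular kernel adds. The bounds on $\alpha_d$ used in its proof are established separately in Theorems 4 and 5.

**Theorem 1 (Volume exponent).** *There are absolute constants $d_0$ and $C$ such that every kernel satisfying Assumption 1 has the following properties.*

*(i) For all $d\ge1$, $c\in\mathbb H$, $r>0$ and $\epsilon\in(0,1)$, we have $V_\phi(c,\epsilon r)\le9\epsilon^dV_\phi(c,r)$.*

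*(ii) $\alpha_1=\alpha_2=0$, whereas $\alpha_d\ge d^2/(d+2)>d-2$ for $d\ge3$.*

*(iii) $\alpha_d\ge d$ for $d\ge d_0$.*

*(iv) $\Lambda d-C\Lambda^3\le\alpha_d\le\Lambda d$ for all $d$.*

*Proof.* The lower bounds in (ii)–(iv) are Theorem 4, and the upper bounds are Theorem 5. By (ii), $\alpha_d\ge d-2$ in every dimension, which proves (i) for $\epsilon\ge1/3$.

For $\epsilon<1/3$ we use a sumset argument in the spirit of Halász [4]. Points at distance $\rho$ have images at distance $D(\rho)=(2-2q(\rho^2))^{1/2}$. This function is increasing, and concavity of $1-q$ gives $D(b\rho)\le bD(\rho)$ for $b\ge1$.

Let $E$ be the pre-image of the ball of radius $\epsilon r$ about $c$. We may suppose that $|E|=|\mathbb B_d(R)|$ with $0<R<\infty$. The isodiametric inequality gives $\operatorname{diam}E\ge2R$, so $D(2R)\le2\epsilon r$. Taking $b=(1-\epsilon)/(2\epsilon)\ge1$, we obtain $D(2bR)\le(1-\epsilon)r$. Hence $E+\mathbb B_d(2bR)$ lies in the pre-image of the ball of radius $r$. By the Brunn–Minkowski inequality its volume is at least $(1+2b)^d|E|=\epsilon^{-d}|E|$. ∎

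### 3.2. Removing the centre

We first replace the quantifier over centres by a condition on subsets of the data space.

**Definition 2 (Energies of a set).** For a compactly supported real distribution $T$ and $t>0$, let

$$
\|T\|_t^2=(T\otimes T)\,e^{-t|x-y|^2}=\mathbb E|\widehat T(\xi)|^2,\qquad \xi\sim N(0,2tI),
$$

and let $(\cdot,\cdot)_t$ be the associated inner product. For a non-empty bounded open set $\Omega$ with smooth boundary and volume $|\Omega|=|\mathbb B_d(R)|$, we use the following objects.

- The *mean* $\chi$ and the *flux* $W$ are the distributions
$$
\chi f=\frac1{|\Omega|}\int_\Omega f,\qquad Wf=-\frac{R^2}{2d}\,\chi(\Delta f).
$$
- The *roundness* is $\omega=d|\Omega|/(R|\partial\Omega|)$. The isoperimetric inequality says that $\omega\le1$.
- A compactly supported distribution $m$ is *admissible* if $mf\ge\ell$ whenever $f$ is smooth, $f\ge\ell$ in $\Omega$, and $f$ equals the constant $\ell$ on $\partial\Omega$. Probability measures on $\Omega$ are examples.

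**Theorem 2 (Energy criterion).** *Let $\lambda>0$. Suppose that for every $\Omega$ there are an admissible $m$ and a number $\lambda'\ge\omega^2\lambda$ such that*

$$
\int\|m+\lambda'W\|_t^2\,d\nu(t)\le1. \tag{6}
$$

*Then $\alpha_d\ge\lambda d$.*

*Proof.* If $\|c-c'\|\le\eta$, then $V_\phi(c,\epsilon r)\le V_\phi(c',\epsilon r+\eta)$ and $V_\phi(c',r-\eta)\le V_\phi(c,r)$. It is therefore enough to prove (2) for a dense set of centres. We take $a\in C_c^\infty(\mathbb R^d\setminus\{0\})$ in (4), so that $f=f_c$ is a Schwartz function.

Write $V(s)=V_\phi(c,s)$. We may assume that $V(\epsilon r)>0$ and $V(r)<\infty$, and the latter forces $\ell(r)\ge0$. By Sard's theorem, for almost every $s\in(\epsilon r,r)$ the level $\ell=\ell(s)>0$ is a regular value of $f$. The set $\Omega=\{f>\ell\}$ is then non-empty, bounded and smooth. The coarea formula and the divergence theorem give

$$
V'(s)=s\int_{\partial\Omega}\frac1{|\nabla f|},\qquad Wf=\frac{R^2}{2d|\Omega|}\int_{\partial\Omega}|\nabla f|\ge0.
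$$

Applying the Cauchy–Schwarz inequality in $L^2(p\,d\xi)$ to (4), and using (6), we find that $(m+\lambda'W)f\le\|c\|$. Consequently,

$$
s^2+2\ell=1+\|c\|^2\ge2\|c\|\ge2\ell+2\lambda\omega^2\,Wf.
$$

The Cauchy–Schwarz inequality on $\partial\Omega$ now yields

$$
s^2\ge\frac{\lambda d|\Omega|}{|\partial\Omega|^2}\int_{\partial\Omega}|\nabla f|\ge\frac{\lambda d\,sV(s)}{V'(s)}.
$$

Thus $(\log V)'\ge\lambda d/s$ almost everywhere. The increment of a non-decreasing function is at least the integral of its derivative, so (2) holds with $\alpha=\lambda d$. ∎

### 3.3. Lower bounds in terms of Gaussian energies

Set $u=tR^2$ and $X=|\xi|^2/4t$. In these variables,

$$
\widehat W=\frac{uX}{n}\,\widehat\chi.
$$

The next result says that the mean of any set has no more energy than the normal distribution with the covariance of $\mathbb B_d(R)$. Allowing an exponential weight in $X$ lets the same estimate control the flux.

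**Theorem 3 (Comparison with a normal distribution).** *For $d\ge3$, every $\Omega$, $t>0$ and $\beta\in[0,1]$,*

$$
\mathbb E\big[e^{\beta X}|\widehat\chi|^2\big]\le\Big(1-\beta+\frac{2u}{n+1}\Big)^{-n}. \tag{7}
$$

*Proof.* For $\beta<1$ the left side equals $(1-\beta)^{-n}\|\chi\|^2_{t/(1-\beta)}$, and the case $\beta=1$ follows by monotone convergence. So it suffices to treat $\beta=0$.

Riesz's rearrangement inequality [8, Theorem 3.7] implies that, for a non-negative radially decreasing $K$, the integral $\int_\Omega\int_\Omega K(x-y)\,dx\,dy$ is maximised at given volume by a ball. Hence $\|\chi\|_t^2\le\mathbb Ee^{-uS}$, where $S$ is the squared distance between two independent uniform points of $\mathbb B_d(1)$.

The variable $S$ has mean $2n/(n+1)$ and density $ns^{n-1}\gamma(s)$. Here $\gamma(s)$ is the fraction of a unit ball covered by its translate through distance $\sqrt s$, so $\gamma(0)=1$, and on $(0,4)$ the derivative $\gamma'$ is a negative multiple of $s^{-1/2}(4-s)^{n-1/2}$. With $\theta=(n+1)/2$, the Gamma density $\theta^ns^{n-1}e^{-\theta s}/\Gamma(n)$ has the same mean. The difference of the two densities is $s^{n-1}h(s)$, where

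$$
h(s)=n\gamma(s)-\theta^ne^{-\theta s}/\Gamma(n).
$$

We claim that $\{h>0\}$ is an interval. First, $h(0)\le0$, because $\Gamma(n+1)\le((n+1)/2)^n$. This inequality holds for $n=1$ and $n=3/2$, and passes from $n$ to $n+1$ since $(1+\frac1{n+1})^{n+1}\ge2$. Next, $h'<0$ near zero and $h<0$ on $[4,\infty)$. If $\{h>0\}$ had two components, $h$ would therefore have at least four critical points in $(0,4)$. But $h'$ vanishes only where

$$
\theta s-\tfrac12\log s+(n-\tfrac12)\log(4-s)
$$

takes one particular value, and the derivative of this expression has at most two zeros. There are thus at most three critical points, which proves the claim.

We finish with the crossing argument of Karlin and Novikoff [5]. Let $L$ be the affine function agreeing with $e^{-us}$ at the ends of $\{h>0\}$. By convexity $(e^{-us}-L)h\le0$ everywhere, while $\int Ls^{n-1}h\,ds=0$. Hence $\mathbb Ee^{-uS}$ is at most the Laplace transform of the Gamma density, which is $(1+u/\theta)^{-n}$. ∎

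We can now verify the criterion. The choice $m=\chi$ loses a little, because the points of a ball are on average closer to its centre than its boundary is. Reaching the exponent $d$ itself requires moving this mass outwards.

**Theorem 4 (Lower bounds).** *We have $\alpha_d\ge d^2/(d+2)$ for $d\ge3$, $\alpha_d\ge\Lambda d-C\Lambda^3$ for all $d$, and $\alpha_d\ge d$ for $d\ge d_0$.*

*Proof.* **Step 1: the exponent $d^2/(d+2)$.** Take $\lambda=n/(n+1)$, $\lambda'=\omega^2\lambda$ and $m=\chi$. We show that $\|\chi+\lambda'W\|_t\le1$ for every $t$. With $b=u/(n+1)$,

$$
\|\chi+\lambda'W\|_t^2\le\mathbb E\big[(1+bX)^2|\widehat\chi|^2\big].
$$

If $b\le1/2$, then $(1+bX)^2\le e^{2bX}$, and (7) with $\beta=2b$ bounds this by exactly $1$.

If $b>1/2$, the maximum of $(1+bX)^2e^{-X}$ over $X\ge0$ is $4b^2e^{1/b-2}$. Then (7) with $\beta=1$ gives the bound $(2b)^{2-n}e^{1/b-2}$, which is at most $1$ when $d\ge4$.

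For $d=3$ and $b>1/2$ we estimate the flux by the perimeter, using a form of the heat semigroup inequality in [7]. If $\mathbf n$ is the unit normal to $\partial\Omega$, then

$$
\int|1_\Omega(y+z)-1_\Omega(y)|^2\,dy\le\int_{\partial\Omega}|z\cdot\mathbf n|.
$$

Averaging over $z\sim N(0,I/2t)$ and applying Plancherel's theorem gives

$$
\frac{2|\Omega|^2}{(2\pi)^3}\int(1-e^{-X})|\widehat\chi|^2\,d\xi\le\frac{|\partial\Omega|}{\sqrt{\pi t}}.
$$

Since $e^X-1\ge X+\frac12X^2+\frac16X^3\ge\frac54X^2$, it follows that

$$
\|W\|_t^2=\frac{4u^2}{9(4\pi t)^{3/2}}\int X^2e^{-X}|\widehat\chi|^2\,d\xi\le\frac{16}{45}\cdot\frac{\pi R^4|\partial\Omega|}{2|\Omega|^2}=\frac2{5\omega}.
$$

Also $\|\chi\|_t^2\le(1+2b)^{-3/2}\le2^{-3/2}$ by (7). Therefore

$$
\|\chi+\lambda'W\|_t\le2^{-3/4}+\tfrac35\sqrt{2/5}<0.98,
$$

and Theorem 2 gives the first assertion.

**Step 2: an estimate for large $d$.** Let $n\ge4$ and $\lambda\ge1$, and put $v=\min\{u,1\}$ and $g=(1+\frac{2u}{n+1})^{-n}$. We claim that

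$$
\|\chi\|_t^2\le g,\qquad(\chi,W)_t\le ug,\qquad\|W\|_t^2\le(1+C/n)u^2g. \tag{8}
$$

The first bound is (7). The second follows from the first and from $-\Delta e^{-t|z|^2}\le2dt\,e^{-t|z|^2}$. For the third, use $(X/n)^2\le e^{2X/n-2}$ and (7) with $\beta=2/n$, which give $\|W\|_t^2\le u^2e^{-2}(1-2/n)^{-n}g$.

Bernoulli's inequality gives $g\le(1+2u/5)^{-4}$. Moreover, from $1-e^{-w}\le w$ and $\log(1+w)\ge w-w^2/2$,

$$
g-e^{-2u}\le g\,(2u+\log g)\le\frac{2u(1+u)}{n+1}\,g.
$$

Inserting these into (8), and treating $u\le1$ and $u\ge1$ separately, we obtain $\|W\|_t\le Cv$ and

$$
\|\chi+\lambda W\|_t^2\le(1+\lambda u)^2e^{-2u}+\frac{2v}{n+1}+\frac{C\lambda^2v^2}n. \tag{9}
$$

**Step 3: the exponent $\Lambda d-C\Lambda^3$.** For $\lambda=\Lambda$, the last two terms of (9) total at most $\eta v/2$, where $\eta=C\Lambda^2/n$. We also have $\|\chi\|_t^2\le(1+u)^{-1}\le1-v/2$. Convexity of the squared norm therefore gives

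$$
\Big\|\chi+\frac\Lambda{1+\eta}W\Big\|_t^2\le\frac{\|\chi+\Lambda W\|_t^2+\eta\|\chi\|_t^2}{1+\eta}\le\frac{(1+\Lambda u)^2e^{-2u}+\eta}{1+\eta}.
$$

By (5), the integral of the right side against $\nu$ is at most $1$. Theorem 2 yields $\alpha_d\ge\Lambda d/(1+\eta)\ge\Lambda d-C\Lambda^3$ for $d\ge8$. For smaller $d$ the bound is trivial once $C\ge8$.

**Step 4: the exponent $d$.** We find an admissible $m$, independent of $t$, with $\|m+W\|_t\le1$ for all $t$. Rescale so that $R=1$, and note that

$$
(1+u)^2e^{-2u}\le(1+u)e^{-u}=1-\int_0^uwe^{-w}\,dw\le1-\frac{v^2}6. \tag{10}
$$

Suppose first that $\operatorname{diam}\Omega\le3$. Place the origin at the centroid of $\Omega$, so that $|y|\le3$ on $\Omega$, and set

$$
Qf=\tfrac1d\,\chi(y\cdot\nabla f),\qquad m=\chi+Q.
$$

Then $mf=(d|\Omega|)^{-1}\int_{\partial\Omega}f\,y\cdot\mathbf n$, which equals $\ell$ if $f=\ell$ on $\partial\Omega$. So $m$ is admissible. Let $y,y'$ be independent uniform points of $\Omega$, and let $z=y-y'$. Differentiating the Gaussian and symmetrising gives

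$$
2(\chi,Q)_t=-\frac un\,\mathbb E\big[|z|^2e^{-u|z|^2}\big],
$$

$$
\|Q\|_t^2=\frac1{d^2}\,\mathbb E\big[\big(2u\,y\cdot y'-4u^2(y\cdot z)(y'\cdot z)\big)e^{-u|z|^2}\big].
$$

A ball minimises the second moment at given volume, so $\mathbb E|z|^2\ge2n/(n+1)$. Using $e^{-u|z|^2}\ge1-9u$ when $u\le1$, and only the sign when $u\ge1$, we get

$$
2(\chi,Q)_t\le-\frac{2v}{n+1}+\frac{Cv^2}n.
$$

Also $\|Q\|_t\le Cv/n$. For $u\le1$ this follows from $\mathbb E\,y\cdot y'=0$, and for $u\ge1$ from $u^2\|\chi\|_t^2\le u^2g\le C$. The term linear in $v$ in (9) now cancels, and (10) gives

$$
\|m+W\|_t^2=\|\chi+W\|_t^2+2(\chi,Q)_t+2(W,Q)_t+\|Q\|_t^2\le1-\frac{v^2}6+\frac{Cv^2}n.
$$

Suppose instead that $\operatorname{diam}\Omega>3$. Let $\delta$ be the uniform measure on two points of $\Omega$ at distance at least $3$. Then

$$
\|\delta\|_t^2\le\tfrac12(1+e^{-9u})\le1-\tfrac92v+Cv^2.
$$

By (9) and (10),

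$$
\|\chi+(1+\tfrac1n)W\|_t^2\le1-\frac{v^2}6+\frac{4v}n+\frac{Cv^2}n.
$$

Take the probability measure $m=(n\chi+\delta)/(n+1)$. By convexity,

$$
\|m+W\|_t^2\le\frac{n\|\chi+(1+\frac1n)W\|_t^2+\|\delta\|_t^2}{n+1}\le1-\frac n{n+1}\Big(\frac16-\frac Cn\Big)v^2.
$$

In both cases $\|m+W\|_t\le1$ once $n$ exceeds an absolute constant. Theorem 2 with $\lambda=\lambda'=1$ completes the proof. ∎

### 3.4. Centres which limit the exponent

Two constructions give the upper bounds. The first reweights the Gaussian components of $\phi(0)$. The second places a steep rim around a wide plateau, which in dimensions one and two adds almost nothing to the norm of the centre, relative to the plateau.

**Theorem 5 (Upper bounds).** *We have $\alpha_d\le\Lambda d$ for all $d$, and $\alpha_1=\alpha_2=0$.*

*Proof.* Suppose that (2) holds with $\alpha=\lambda d$, and fix $R>0$. Define

$$
w(t)=(1+\lambda tR^2)e^{-tR^2},\qquad N^2=\int w^2\,d\nu,\qquad F(\rho)=\frac1N\int w(t)e^{-t\rho^2}\,d\nu(t).
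$$

For a finite sum $T=\sum b_i\delta_{x_i}$ we have $|\sum b_ie^{-t|x_i|^2}|=|(T,\delta_0)_t|\le\|T\|_t$. Hence

$$
\Big|\sum b_iF(|x_i|)\Big|\le\Big(\int\|T\|_t^2\,d\nu\Big)^{1/2}=\Big\|\sum b_i\phi(x_i)\Big\|.
$$

By the Riesz representation theorem, $F(|x|)=f_c(x)$ for some $c$ with $\|c\|\le1$.

Since $F$ is strictly decreasing, (3) shows that $\mathbb B_d(\rho)$ is the pre-image of the ball about $c$ whose radius satisfies

$$
r(\rho)^2=1+\|c\|^2-2F(\rho)\le2-2F(\rho).
$$

By (2), $\rho^d/r(\rho)^{\lambda d}$ is non-decreasing. Differentiating at $R$ gives $\lambda R|F'(R)|\le r(R)^2$, and so

$$
1\ge F(R)+\tfrac12\lambda R|F'(R)|=\frac1N\int w^2\,d\nu=N.
$$

This is (5), so $\lambda\le\Lambda$.

Now let $d\le2$, and suppose that (2) holds. Some compact subinterval of $(0,\infty)$ has positive $\nu$-measure, so after rescaling the data we may assume that $p(\xi)\ge p_0e^{-|\xi|^2/2}$ with $p_0>0$. Let $G_d$ be the standard normal density on $\mathbb R^d$. Fix $\eta>0$ and set

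$$
F_R=(G_d-\eta^{-2}\Delta G_d)*1_{\mathbb B_d(R)}.
$$

By (4), $F_R=f_{c'}$ for a centre $c'$ with

$$
\|c'\|^2\le\frac1{p_0(2\pi)^{2d}}\int(1+\eta^{-2}|\xi|^2)^2e^{-|\xi|^2/2}\,\big|\widehat{1_{\mathbb B_d(R)}}\big|^2\,d\xi.
$$

Substituting $\xi/R$ for $\xi$ and using dominated convergence, we find that $\|c'\|\le KR^{d/2}$ for all large $R$, with $K$ independent of $\eta$.

As $R\to\infty$, the ball may be replaced locally by a half-space in the convolution, because $G_d-\eta^{-2}\Delta G_d$ is bounded, radial and integrable. Thus $F_R(x)-\psi(|x|-R)\to0$ uniformly in $x$, where

$$
\psi(s)=\int_s^\infty G_1-\eta^{-2}sG_1(s).
$$

The bound $\int_s^\infty G_1\le G_1(s)/s$ gives $\psi(s)\le0$ for $s\ge\eta$. Since $\psi(-s)=1-\psi(s)$, also $\psi(s)\ge1$ for $s\le-\eta$. For large $R$, therefore,

$$
\mathbb B_d(R-\eta)\subset\{F_R\ge\tfrac23\}\subset\{F_R\ge\tfrac13\}\subset\mathbb B_d(R+\eta).
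$$

By (3), the two middle sets are pre-images of balls about $c=c'/(KR^{d/2})$. Their radii satisfy $0<r_1^2\le2$ and $r_2^2-r_1^2=2/(3KR^{d/2})$. As $R^{d/2}\le R$, inequality (2) implies

$$
\frac\alpha2\log\Big(1+\frac1{3KR}\Big)\le2\log\frac{R+\eta}{R-\eta}.
$$

Letting $R\to\infty$ gives $\alpha\le24K\eta$. Since $\eta$ was arbitrary, $\alpha=0$. ∎

## 4. Interpretation for learning from few examples

We return to the class of data distributions introduced in [13].

**Definition 3 (Bounded in feature space).** A distribution $P_X$ on $\mathbb R^d$ is *bounded in feature space*, with centre $c$, radius $r$ and scaling $A$, if $0<V_\phi(c,r)<\infty$ and $P_X$ has a density which is at most $A/V_\phi(c,r)$ and vanishes wherever $\|\phi(x)-c\|>r$.

The guarantees in [13] improve when the data are localised well inside this ball, so that the mean of a few examples lands near $c$. Part (i) below limits how much localisation a radial kernel can provide.

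Part (ii) concerns separability. A point $x$ is *Fisher separable* from $y$ about $c$ if

$$
(\phi(x)-c,\phi(y)-c)<\|\phi(x)-c\|^2.
$$

For the identity map and uniform data in a ball, this fails with probability exactly $2^{-d-1}$ [3, 14].

**Theorem 6 (Localisation and separation).** *Let $P_X$ be as in Definition 3, let $x,y,x_1,\dots,x_k$ be independent samples from it, and let $\mu=\frac1k\sum_i\phi(x_i)$.*

*(i) If $d\ge3$ and $\alpha=\alpha_d$, then for every $\epsilon\in(0,1)$,*

$$
P(\|\phi(x)-c\|\le\epsilon r)\le A\epsilon^{\alpha},\qquad\text{and}\qquad\mathbb E\|\mu-c\|^2\ge\frac{\alpha}{\alpha+2}\,A^{-2/\alpha}\,\frac{r^2}k.
$$

*(ii) Let $d\ge1$, and suppose that $c=\int\phi\,d\sigma$ for some probability measure $\sigma$. Then $x$ fails to be Fisher separable from $y$ about $c$ with probability at most $A2^{-d}$. If $A=1$, this probability is at most $2^{-d-1}$.*

*Proof.* The first bound in (i) follows from (2) and the bound on the density. Integrating it gives

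$$
\mathbb E\|\phi(x)-c\|^2\ge r^2\int_0^{A^{-2/\alpha}}(1-As^{\alpha/2})\,ds=\frac\alpha{\alpha+2}A^{-2/\alpha}r^2.
$$

The second bound follows because

$$
\mathbb E\|\mu-c\|^2=\tfrac1k\,\mathbb E\|\phi(x)-c\|^2+(1-\tfrac1k)\|\mathbb E\phi(x)-c\|^2.
$$

For (ii), put $f=f_c$ and $z=x-y$. Expanding the inner products shows that separation fails exactly when

$$
f(x)-f(y)\ge1-\kappa(x,y). \tag{11}
$$

The spectral representation of $\kappa$ gives

$$
\begin{aligned}
&f(2x-y)-2f(x)+f(y)+2(1-\kappa(x,y))\\
&\qquad=2\iint\big(1-\cos\xi\cdot(x-w)\big)(1-\cos\xi\cdot z)\,p(\xi)\,d\xi\,d\sigma(w).
\end{aligned}
$$

The right side is strictly positive unless $x=y$ or $\sigma=\delta_x$. For fixed $y$ and all but at most two values of $x$, (11) therefore implies $f(2x-y)>f(y)$.

The map $x\mapsto2x-y$ multiplies volumes by $2^d$, so the points $x$ satisfying (11) occupy volume at most $2^{-d}|\{f>f(y)\}|$. The probability of failure is thus at most

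$$
A2^{-d}\,\frac{\mathbb E\,|\{f>f(y)\}|}{V_\phi(c,r)}.
$$

By (3), the fraction is at most $1$. When $A=1$ the distribution is uniform, and the fraction equals $P(f(x)>f(y))\le\frac12$. ∎

Part (ii) covers every empirical mean centre, and needs no hypothesis on volume ratios or on the shape of the support. In the terminology of [14], it says that uniform data in such a feature ball have intrinsic dimension at least $d$.

## 5. Estimates for families of kernels

Whether a kernel accelerates the volume law can be decided from its first derivative. Let

$$
\gamma^*=\sup_{s>0}\frac{s|q'(s)|}{1-q(s)}.
$$

Integrating $e^{-w}(1+w+w^2/2)\le1$ with $w=ts$ gives $s|q'|+\frac12s^2q''\le1-q$. Hence $\gamma^*\le1$ and $s|q'|+\frac14s^2q''\le\frac12(1+\gamma^*)(1-q)$. Comparing with (5), we obtain

$$
\sqrt{2/(1+\gamma^*)}\le\Lambda\le1/\gamma^*.
$$

In particular, $\Lambda>1$ if and only if $\gamma^*<1$.

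### 5.1. Gaussian and other smooth kernels

If $q'(0)$ is finite, then letting $s\to0$ shows that $\gamma^*=1$. Theorem 1 gives $d-2<\alpha_d\le d$ for $d\ge3$, and $\alpha_d=d$ for $d\ge d_0$.

The experiments in [13] found that Gaussian features become less localised as the dimension increases. For $d\ge d_0$, we now know that no bandwidth and no centre can make the ratio (1) larger than it is for the identity map.

### 5.2. Laplace and powered exponential kernels

Let $\kappa(x,y)=\exp(-|x-y|^{2\beta})$ with $0<\beta\le1$. Writing $w=s^\beta$, condition (5) becomes

$$
1+\Big(\lambda\beta+\frac{\lambda^2\beta(1-\beta)}4\Big)w+\frac{\lambda^2\beta^2}4w^2\le e^w\qquad\text{for all }w>0.
$$

It is necessary that the coefficient of $w$ be at most $1$. This is also sufficient, since it implies $\lambda\beta\le1$. Hence

$$
\Lambda=\frac2{\beta+\sqrt\beta}.
$$

For comparison, the ball about $c=\phi(y)$ with $r^2=2-2\exp(-\rho^{2\beta})$ pulls back to a Euclidean ball of radius $\rho$. These centres alone would give the exponent $d/\beta$.

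| Kernel | Exponent over centres $\phi(y)$ | Exponent over all centres |
|---|---|---|
| Gaussian | $d$ | $d$, for $d\ge d_0$ |
| Laplace | $2d$ | $4(\sqrt2-1)\,d+O(1)$ |
| Powered exponential | $d/\beta$ | $2d/(\beta+\sqrt\beta)+O_\beta(1)$ |

### 5.3. Polynomial kernels

Polynomial kernels do not satisfy Assumption 1, and they behave differently. For degree $j$ we have $\|\phi(x)\|\sim|x|^j$ at infinity. So $V_\phi(c,r)$ grows like $r^{d/j}$, and the exponent in (2) is at most $d/j$. Theorem 1(i) shows that this slower decay, identified in [13] as a benefit of quadratic kernels, cannot occur for any kernel satisfying Assumption 1.

## 6. Conclusion

From dimension three onwards, the pre-image of every ball in the feature space of a radial kernel concentrates near its boundary, wherever the centre lies. In high dimension, smooth kernels reproduce the Euclidean exponent exactly, and rough kernels such as the Laplace kernel multiply it by an explicit factor. This turns the power law assumed in [16] into a theorem for concentric balls. About kernel means, Fisher separability holds with the Euclidean constant in every dimension.

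Two questions are not settled here. We have not computed $d_0$, and for $3\le d<d_0$ we locate the Gaussian exponent only in $[d^2/(d+2),\,d]$; we conjecture that $d_0=3$ is admissible. Also, general spherical caps require the comparison of balls with different centres, and Theorem 6(ii) treats only the case needed for Fisher separation.

## Appendix A. Notation

- $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $\mathbb H$, while $x\cdot y$ and $|x|$ are those of $\mathbb R^d$.
- $|E|$ is the Lebesgue measure of a set $E$, and $|\partial\Omega|$ is the surface area of $\partial\Omega$.
- $\mathbb B_d(R)$ is the closed ball of radius $R$ about the origin, and $\delta_x$ is the unit point mass at $x$.
- $\widehat T(\xi)=T(e^{-i\xi\cdot x})$ is the Fourier transform of $T$.
- In Section 3, $n=d/2$, $u=tR^2$, $v=\min\{u,1\}$ and $X=|\xi|^2/4t$.
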